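# Learning Perfect Nash Policies in Markov Games with an α-Potential: The Threshold Is nα

Claude

*Autonomous unpublished manuscript*

***Abstract*— An α-potential gives a Markov game one objective per initial state, and best-response dynamics reach an O(α)-Nash policy for any one of these states. We ask how accurate a single policy can be from all initial states at once. With n agents and any fixed discount factor γ ≥ 1/2, the answer is Θ(nα). Sequential best responses to a surrogate reward learn an O(nα)-approximate Markov perfect equilibrium from polynomially many samples. The guarantee allows coupled state-wise constraints, needs no knowledge of α, and has an error independent of the numbers of states and actions. The factor n is necessary in three senses. No learner with polynomial sample complexity attains accuracy o(n)α. For an absolute constant c > 0, accuracy cnα is PPAD-hard. At that accuracy a deterministic equilibrium need not exist.**

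## I. Introduction

Markov α-potential games, introduced by Guo et al. [2], relax Markov potential games [3], [4] by letting the potential misjudge a unilateral deviation by at most α. Building on the coordinate-ascent methods of [5], [6], Das and Eksin [1] treat such games under coupled constraints. They show that ε-Nash policies exist for ε > α and can be learned for ε > 4α. Their potential Φ(s,π) is defined at every state s, and their definition of equilibrium also quantifies over every s. Their proofs, however, increase Φ(s,·) at one fixed initial state.

This leaves open whether the objectives Φ(s,·) can be reconciled, so that agents have little reason to deviate wherever the system happens to be. Such a policy is called *perfect*. Proposition 3.1 of [2] gives one under the hypothesis that some policy nearly maximizes all the Φ(s,·) together. The regret bounds in [2] concern a given initial distribution, and those for gradient ascent carry distribution-mismatch factors and fractional powers of α. Etesami [7] obtains Nash-regret bounds with a single additive α when the potential is assumed to be a value function. Potentials of that form also appear in [2], [4], [8]. For a general potential one can run best responses on Σ_s Φ(s,·), but the error is then α times the number of states.

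We show that the right multiplier is the number of agents. We first prove that every α-potential is within O(nα/(1−γ)) of a value function, which gives existence (Theorem 1). We then give a learning algorithm and three matching lower bounds (Theorem 2). In particular, no polynomial-sample algorithm extends the 4α guarantee of [1] to all initial states.

The lower bounds use the hardness theorems of [9], [10] and a labelled version of a digraph of Thomassen [11]. They also replace each agent by a population, a device from Lipschitz games [12], [13]. Our observation is that passing control to a random member of the population at each step creates an α-potential at every state while preserving the original incentives.

*Notation:* We write [k] = {1,…,k}, Δ(X) for the distributions on X, and ‖·‖ for the maximum norm. A function of actions is extended to distributions by taking expectations.

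## II. Markov games with state-wise constraints

### A. Game definition

The game has n ≥ 2 agents, a finite state space 𝒮 of size S, and finite action sets 𝒜_i with product 𝒜. The rewards are r_i: 𝒮×𝒜 → [−1,1], the kernel is P, and the discount factor is γ ∈ (0,1). Put h = 1/(1−γ).

A stationary policy π ∈ Π assigns a profile π(s) ∈ ×_i Δ(𝒜_i) to each state. It is *feasible* if π(s) ∈ C(s) for all s, where each C(s) is a known nonempty compact set. This covers unconstrained games, coupled bounds on expected stage costs, and the restriction to deterministic policies.

### B. Value functions

For f: 𝒮×𝒜 → ℝ define

$$V_f^s(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t f(s^t,a^t)\,\Big|\,s^0=s\Big],\qquad Q_f^\pi(s,a)=f(s,a)+\gamma\sum_{s'}P(s'|s,a)V_f^{s'}(\pi).$$

We write V_i for V_{r_i}. We will use the standard performance difference identity

$$V_f^s(\pi')-V_f^s(\pi)=\mathbb E_{\pi'}\Big[\sum_{t\ge0}\gamma^t\big(Q_f^\pi(s^t,\pi'(s^t))-Q_f^\pi(s^t,\pi(s^t))\big)\,\Big|\,s^0=s\Big].\tag{1}$$

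The difference inside the sum is the *one-step advantage* of π′ at s^t.

### C. The α-potential

**Definition 1** ([1], [2]) *A function Φ: 𝒮×Π → ℝ is an α-potential if, for every state s, every agent i, and all π, π′ ∈ Π that differ only in the policy of i,*

$$\big|\Phi(s,\pi')-\Phi(s,\pi)-V_i^s(\pi')+V_i^s(\pi)\big|\le\alpha .$$

We identify an action, or an action profile, with the policy that plays it at every state.

**Lemma 1** *Let Φ be an α-potential, and let Ψ: 𝒮×𝒜 → ℝ satisfy |Ψ(s,a) − Φ(s,a)| ≤ ξ for all s and a. Define*

$$\varphi(s,a)=\Psi(s,a)-\gamma\sum_{s'}P(s'|s,a)\Psi(s',a).\tag{2}$$

*Then |V_φ^s(π) − Φ(s,π)| ≤ 2h(nα+ξ) for all s and π. Hence V_φ is an (α+4h(nα+ξ))-potential.*

*Proof:* Consider the Bellman residual

$$b(s,\pi)=\Phi(s,\pi)-\gamma\sum_{s'}P(s'|s,\pi(s))\Phi(s',\pi).$$

Fix i and π_{−i}. As π_i varies, Φ(s,π) − V_i^s(π) stays in an interval of length α. It therefore equals g(s) + e(s,π_i), where g does not depend on π_i and |e| ≤ α/2. By the Bellman equation for V_i, the residual b(s,π) is within (1+γ)α/2 ≤ α of

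$$r_i(s,\pi(s))+g(s)-\gamma\sum_{s'}P(s'|s,\pi(s))g(s').$$

This expression depends on π_i only through π_i(s), and it is affine in π_i(s). Thus

$$\big|b(s,\pi)-\mathbb E_{a_i\sim\pi_i(s)}\,b(s,(a_i,\pi_{-i}))\big|\le2\alpha .$$

Applying this to the agents one after another gives |b(s,π) − 𝔼_{a∼π(s)} b(s,a)| ≤ 2nα. Also |b(s,a) − φ(s,a)| ≤ 2ξ. Finally, Φ(s,π) − V_φ^s(π) is the expected discounted sum of b(s^t,π) − φ(s^t,π(s^t)) under π. ∎

### D. Solution concept: perfect ε-NE

**Definition 2** *A feasible π is a perfect ε-Nash equilibrium (perfect ε-NE) if V_i^s(π_i′,π_{−i}) ≤ V_i^s(π) + ε for every state s, every agent i, and every feasible (π_i′,π_{−i}).*

**Remark 1** With the discounted budget constraints of [1], perfection fails even when α = 0. Let the initial state lead to s₁ or s₂ with equal probability, after which play ends. At each of these two states, agent 1 may collect a common reward 1 at cost 1. With budget γ/2, its two collection probabilities must sum to at most 1. Either probability can equal 1, so every feasible policy has regret at least 1/2 at some state. This is why we impose constraints state by state.

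**Theorem 1** *Every game with an α-potential Φ has a perfect 5hnα-NE. It can be chosen to maximize Φ(s,·) over feasible policies, up to 4hnα, for all s simultaneously.*

*Proof:* Apply Lemma 1 with ξ = 0. The discounted decision process with compact action sets C(s), reward φ and kernel P has continuous data. It therefore has a stationary policy that is optimal from every state. Both claims follow from Lemma 1, since α + 4hnα ≤ 5hnα. ∎

## III. Sequential best-response dynamics

### A. A surrogate reward

As in [1], the agents know a feasible policy π^B and have a sampling oracle. Given (s,a), the oracle returns a next state and unbiased reward samples in [−1,1]. We let the agents share these samples. They know neither Φ nor α.

Fix a reference profile a° and put a^{(i)} = (a_1,…,a_i,a°_{i+1},…,a°_n). Following the path construction of Monderer and Shapley [14], set

$$\Psi(s,a)=\sum_{i=1}^n\big(V_i^s(a^{(i)})-V_i^s(a^{(i-1)})\big),\tag{3}$$

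and define φ by (2). The function Φ(s,π) − Φ(s,a°) is again an α-potential, and Ψ is within nα of it on 𝒮×𝒜. By Lemma 1,

$$V_\varphi\text{ is a }9hn\alpha\text{-potential}.\tag{4}$$

Moreover |Ψ| ≤ 2nh and |φ| ≤ 4nh, so V_φ and Q_φ are bounded in absolute value by B = 4nh².

### B. The algorithm

Given η ∈ (0,1] and δ ∈ (0,1), put

$$\kappa=\frac{\eta}{5h},\quad T=\Big\lceil\frac{2SB}{\kappa}\Big\rceil+1,\quad H=\Big\lceil h\log\frac{4B}{\kappa}\Big\rceil,\quad M=\Big\lceil\frac{8B^2}{\kappa^2}\log\frac{2TS\sum_i|\mathcal A_i|}{\delta}\Big\rceil .$$

To estimate Q_φ^π(s,(a_i,π_{−i}(s))), simulate H steps of π from s, with agent i's first action replaced by a_i, and form

$$Z=\sum_{t<H}\gamma^t\big(\hat\Psi(s^t,a^t)-\gamma\hat\Psi(s^{t+1},a^t)\big).$$

Here $\hat\Psi$ replaces each of the 2n values in (3) by a fresh H-step rollout. Let $\hat Q_i(s,a_i)$ be the average of M independent copies of Z.

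**Algorithm 1** Sequential best response to the surrogate

1. Set π ← π^B.
2. Repeat steps 3–6 at most T times.
3. Compute $\hat Q_i(s,a_i)$ for all s, i and a_i.
4. For all s and i, let Δ(s,i) be the maximum of $\hat Q_i(s,x_i)-\hat Q_i(s,\pi_i(s))$ over x_i with (x_i,π_{−i}(s)) ∈ C(s).
5. If every Δ(s,i) is at most 3κ, return π.
6. Otherwise choose one pair with Δ(s,i) > 3κ and replace π_i(s) by a maximizer from step 4.

Every iterate is feasible, although the simulated rollouts need not be. The running time is polynomial whenever step 4 is, for example in unconstrained games.

## IV. Analysis of the threshold

**Theorem 2 (Main Result)**

*(a) In every game with an α-potential, Algorithm 1 returns a perfect (9hnα+η)-NE with probability at least 1−δ. Its sample complexity is* $\tilde O\big(n^4S^2h^{11}\eta^{-3}\sum_i|\mathcal A_i|\big)$.

*There are absolute constants c > 0, A₀ and an integer q ≥ 3 such that the following hold for every γ ∈ [1/2,1).*

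*(b) Let k ≥ 1, n ≥ k+2 and α = 48k/n, and let A ≥ A₀ be a power of q. Consider the unconstrained n-agent games with an α-potential, at most 3nA states and at most A actions per agent. An algorithm that finds a perfect (cnα/k³)-NE of every such game with probability at least 2/3 needs* $A^{ck}$ *samples in the worst case.*

*(c) For every fixed n ≥ 2 and α = 24/n, computing a perfect cnα-NE of an explicitly given unconstrained game with an α-potential is PPAD-hard.*

*(d) For every n ≥ 3 and α = 32/n, some game with an α-potential, in which each C(s) is the set of pure profiles, has no perfect ε-NE for any ε < nα/128.*

**Remark 2** Parts (a) and (b) locate the threshold for polynomial sample complexity without any complexity assumption. Suppose a learner attains accuracy g(n)α + η with (nSA/η)^K samples, where g(n) = o(n). Choose k with ck > 2K, then n ≥ k+2 with g(n) ≤ cn/(2k³), and then η ≤ cnα/(2k³). Letting A grow contradicts (b).

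Similarly, fix A and take k of order n^{1/3}. Then any constant multiple of α requires exp(Ω(n^{1/3})) samples, in games with only O(n) states.

**Remark 3** Requiring the potential to be a value function, as in [2, Sec. 5] and the additive bound of [7], can cost a factor of order n. If V_f is an α′-potential for the game in (d), then a deterministic optimal policy for f is a perfect α′-NE. Hence α′ ≥ nα/128, and Lemma 1 is tight in n.

We use two published results.

**Fact 1** (Daskalakis, Golowich and Zhang [9, Thm. 3.1]) *For some constant ε₀ > 0, computing a perfect ε₀-NE of a two-agent turn-based game with γ = 1/2 and rewards in [−1,1] is PPAD-hard.*

**Fact 2** (Babichenko [10]) *There are constants λ ≥ 1, β ∈ (0,1), c₀ > 0 and d₀ with the following property for all d ≥ d₀. Suppose a randomized algorithm, for every F: [0,1]^d → [0,1]^d that is λ-Lipschitz in the maximum norm, finds with probability at least 2/3 a point y with ‖F(y) − y‖ ≤ β. Then it makes at least* $2^{c_0d}$ *evaluations of F in the worst case.*

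Lemmas 2–4 concern unconstrained games with γ = 1/2. Call a game *team-controlled* if each state s has a set K(s) of agents, possibly empty, such that:

- all rewards and transitions at s depend only on the actions of K(s);
- the members of K(s) have the same reward function on all of 𝒮×𝒜.

**Lemma 2** *Suppose a team-controlled game satisfies P({s′ : i ∈ K(s′)} | s,a) ≤ 1/m for all i, s and a. Then it has an (8/m)-potential.*

*Proof:* For each s choose j ∈ K(s), or any agent j if K(s) is empty, and set Φ(s,π) = V_j^s(π). If i ∈ K(s), then Φ(s,·) = V_i^s, so deviations of i are measured exactly.

Otherwise Φ(s,·) − V_i^s = V_f^s with f = r_j − r_i, and |Q_f^π| ≤ 4. Apply (1) to a deviation of i. The one-step advantage is at most 8 in absolute value, and it vanishes unless i ∈ K(s^t). That event has probability 0 at t = 0 and at most 1/m afterwards. So V_f^s changes by at most Σ_{t≥1} 2^{−t}·8/m = 8/m. ∎

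Given a team-controlled game 𝒢, define 𝒢^m as follows. Its states are the pairs (s,j) and its agents are the pairs (i,j), with j ∈ [m]. At (s,j), the agents in K(s)×{j} choose a profile a for K(s). Every copy of each agent i receives r_i(s,a). The next state is (s′,j′), where s′ ∼ P(·|s,a) and j′ is independent and uniform. By Lemma 2, 𝒢^m has an (8/m)-potential. This remains true if we add agents who control no state.

For a policy π of 𝒢^m, let μ(s) be the law of a at (s,j) when j is uniform. Let v_i(s) be the average over j of the value at (s,j) of any copy of i. Put

$$u_i(s,a)=r_i(s,a)+\tfrac12\sum_{s'}P(s'|s,a)v_i(s').$$

Then |v_i| ≤ 2, and averaging the Bellman equation gives v_i(s) = 𝔼_{a∼μ(s)} u_i(s,a).

**Lemma 3** *If π is a perfect ε-NE of 𝒢^m, then for all s, all i ∈ K(s) and all actions a_i′,*

$$\mathbb E_{a\sim\mu(s)}\,u_i(s,(a_i',a_{-i}))\le v_i(s)+\epsilon.\tag{5}$$

*Proof:* The Q-function of agent (i,j) at (s,j) is u_i(s,·). Let this agent switch to a_i′ at (s,j) only. By (1), its gain from (s,j) is the one-step advantage times an expected discounted number of visits, which is at least 1. The advantage is therefore at most ε. Now average over j. ∎

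Next we encode a map F from Fact 2 in a team-controlled game 𝒢_F. Let ω = 1/⌈14λ/β⌉, Γ = {0,ω,…,1} and q = |Γ|. Let d = kD, and split [d] into blocks I_1,…,I_k of size D. For a vector z, write z^i for its restriction to I_i.

The game has k *readers* with a common reward, an *auditor* whose reward is the negative of theirs, and a *reporter*. Unspecified rewards are zero. Besides an absorbing sink, there are three kinds of states.

- **look(l)**, for l ∈ [d]. Reader i picks $z^i\in\Gamma^{I_i}$, which defines z ∈ Γ^d. The reporter receives F_l(z). The next state is audit(i,z^i), with i uniform in [k].
- **audit(i,z^i)**. The auditor picks l ∈ I_i and σ ∈ {−1,1}. The readers receive −σz_l/2. The next state is rep(l,σ).
- **rep(l,σ)**. The reporter picks y ∈ Γ and receives −ωy²/4. The readers receive σy. The next state is look(l) with probability ωy, and the sink otherwise.

**Lemma 4** *Let π be a perfect ε-NE of* $\mathcal G_F^m$ *with ε ≤ ω³/(4k²). Let ȳ_l be the mean of y under μ(rep(l,1)). Then ‖F(ȳ) − ȳ‖ ≤ β.*

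*Proof:* Write v and w for the averaged values of the readers and the reporter. Let p_l ∈ [0,1] be the mean of F_l(z) under μ(look(l)), and let θ_l = w(look(l)).

*Reporter.* At every report state, |w| ≤ ω/4 + ω. A report state is reached two steps after look(l), so |θ_l − p_l| ≤ 5ω/16 ≤ ω/2. Hence some point of Γ is within ω of θ_l. At rep(l,σ), the reporter's function u equals

$$-\frac{\omega y^2}{4}+\frac{\omega y\theta_l}{2}=\frac\omega4\big(\theta_l^2-(y-\theta_l)^2\big).$$

By (5), 𝔼(y−θ_l)² ≤ ω² + 4ε/ω ≤ 2ω². So for either sign σ, the mean report is within 2ω of p_l. The readers' discounted continuation value at this state is at most ω in absolute value. Therefore

$$\|\bar y-p\|\le2\omega,\qquad |v(\mathrm{rep}(l,\sigma))-\sigma p_l|\le3\omega.\tag{6}$$

*Auditor.* At audit(i,z^i), the readers' function u is within 3ω/2 of −σ(z_l − p_l)/2. By (5), the auditor minimizes it up to ε ≤ ω/2. Thus

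$$\Big|v(\mathrm{audit}(i,z^i))+\tfrac12\|z^i-p^i\|\Big|\le2\omega.\tag{7}$$

*Readers.* At look(l), their function u is (2k)^{−1} Σ_i v(audit(i,z^i)). Draw z from μ(look(l)) and put

$$X_i=\max_{z'}v(\mathrm{audit}(i,z'))-v(\mathrm{audit}(i,z^i))\ge0 .$$

By (5), 𝔼X_i ≤ 2kε. Some grid point is within ω/2 of p^i, so by (7) the maximum above is at least −9ω/4. Using (7) again gives ‖z^i − p^i‖ ≤ 2X_i + 9ω. Hence

$$\mathbb E\|z-p\|\le9\omega+2\sum_i\mathbb EX_i\le9\omega+4k^2\epsilon\le10\omega .$$

Since p_l = 𝔼F_l(z), we obtain |p_l − F_l(p)| ≤ 10λω for every l. With (6), this gives ‖F(ȳ) − ȳ‖ ≤ 10λω + 2(λ+1)ω ≤ β. ∎

The last lemma adds labels to Thomassen's construction [11]. In a digraph, let N[v] consist of v and its out-neighbours.

**Lemma 5** *For every m ≥ 1 there is a finite loopless digraph, with all out-degrees m and vertex labels in [2m+1], such that the labels on each N[v] are distinct and every 2-colouring of the vertices makes some N[v] monochromatic.*

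*Proof:* For m = 1, take a directed triangle with three labels.

Given the digraph for m, add for each old vertex v a new vertex v′ and a set Y_v of m+1 new vertices. Let N be the old N[v]. Add arcs from v to v′, from v′ to all of Y_v, and from each vertex of Y_v to all of N. Give the m+2 vertices of {v′} ∪ Y_v the m+2 labels of [2m+3] that do not occur on N, one each. The degree and label conditions then hold for m+1.

In any 2-colouring, some old N = N[v] is monochromatic. If v′ has the colour of N, then the new N[v] is monochromatic. If some y ∈ Y_v has that colour, then N[y] is. Otherwise N[v′] = {v′} ∪ Y_v is. ∎

### A. Proof of Main Result

*Part (a).* Each copy of Z satisfies |Z| ≤ B and uses at most 5nH² samples. With Ψ in place of $\hat\Psi$, its t-th term has conditional mean γ^t φ(s^t,a^t). Truncating the inner rollouts and truncating the outer trajectory each add a bias of at most Bγ^H. The total bias is thus at most κ/2. Every round uses fresh samples. By Hoeffding's inequality and a union bound, all estimates in all rounds are κ-accurate with probability at least 1−δ. We work on this event.

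Each estimated one-step advantage is then within 2κ of the true one, so an update has true advantage above κ. By (1), it decreases no V_φ^s and increases one of them by more than κ. Since Σ_s V_φ^s lies in [−SB,SB], the algorithm returns within T rounds.

At that point every feasible unilateral one-step advantage is at most 5κ. By (1), no feasible unilateral deviation increases any V_φ^s by more than 5κh = η. Now (4) gives the stated accuracy. The number of samples is at most 5nH²·MTS·Σ_i|𝒜_i|, and B/κ = 20nh³/η gives the stated bound.

For the other parts it suffices to take γ = 1/2. For larger γ, divert every transition to a new zero-reward sink with probability 1 − 1/(2γ). This changes no value.

*Part (b).* Let A = q^D with D ≥ d₀, and let m = ⌊n/(k+2)⌋ ≥ n/(6k). Pad $\mathcal G_F^m$ to n agents. It has an α-potential because 8/m ≤ 48k/n. Each agent has at most A actions. Counting the extra sink, there are at most m(1+3kD+kA)+1 ≤ 3nA states.

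One oracle call can be simulated with at most one evaluation of F. If c ≤ ω³/192, then cnα/k³ ≤ ω³/(4k²). By Lemma 4, the learner's output then determines a β-approximate fixed point of F, with no further evaluations. Fact 2 forces at least $2^{c_0kD}$ oracle calls. This is at least $A^{ck}$ when c ≤ c₀/log₂q.

*Part (c).* A game 𝒢 from Fact 1 is team-controlled, with one agent in each K(s). Let m = ⌊n/2⌋ ≥ n/3 and pad 𝒢^m to n agents. For fixed n this game has polynomial size, and it has a (24/n)-potential.

Given a perfect (ε₀/2)-NE of 𝒢^m, the average μ is a stationary policy of 𝒢 with values v_i. By (5) and (1), μ is a perfect ε₀-NE of 𝒢. Since nα = 24, any c ≤ ε₀/48 suffices.

*Part (d).* Take the digraph of Lemma 5 with m = ⌊(n−1)/2⌋ ≥ n/4. The states are its vertices and a zero-reward sink. At vertex v, the agent named by the label of v receives 0 and has two actions:

- *stop* pays +1 to every other agent and leads to the sink;
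- *go* pays −1 to every other agent and leads to a uniform out-neighbour.

Out-neighbours have distinct labels, so Lemma 2 gives a (32/n)-potential. Every value is at most 1, because an agent receives at most one positive reward.

A deterministic policy 2-colours the vertices, so some N[v] is monochromatic. The agent controlling v controls no out-neighbour of v. If all of N[v] stops, this agent has value 0 at v and would get 1/2 by going. If all of N[v] goes, its value at v is at most ½(−1+½) = −1/4, and it would get 0 by stopping. In both cases a deterministic deviation gains at least 1/4 = nα/128. ∎

## V. Conclusion

An α-potential yields accuracy O(α) from one initial state, but only Θ(nα) from all initial states together. For each fixed γ ≥ 1/2, this is the threshold for polynomial sample complexity, for polynomial-time computation unless PPAD is tractable, and for the existence of deterministic perfect equilibria. Our upper bounds contain a factor 1/(1−γ) that the lower bounds do not, and we have not determined whether it is necessary.

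## References

[1] S. Das and C. Eksin, "Learning Nash in constrained Markov games with an α-potential," *IEEE Control Systems Letters*, 2024.

[2] X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu, "Markov α-potential games," arXiv:2305.12553.

[3] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, "Global convergence of multi-agent policy gradient in Markov potential games," arXiv:2106.01969, 2021.

[4] R. Zhang, Z. Ren, and N. Li, "Gradient play in stochastic games: Stationary points, convergence, and sample complexity," arXiv:2106.00198, 2021.

[5] Z. Song, S. Mei, and Y. Bai, "When can we learn general-sum Markov games with a large number of players sample-efficiently?" arXiv:2110.04184, 2021.

[6] P. Alatur, G. Ramponi, N. He, and A. Krause, "Provably learning Nash policies in constrained Markov potential games," arXiv:2306.07749, 2023.

[7] S. R. Etesami, "High-probability Nash regret for decentralized learning in Markov α-potential games: Episodic and fully online asynchronous algorithms with applications to Markov congestion games," arXiv:2609.14959, 2026.

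[8] D. Mguni et al., "Learning in nonzero-sum stochastic games with potentials," arXiv:2103.09284, 2021.

[9] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," in *Conference on Learning Theory*, 2023; arXiv:2204.03991.

[10] Y. Babichenko, "Query complexity of approximate Nash equilibria," *Journal of the ACM*, vol. 63, no. 4, 2016.

[11] C. Thomassen, "Even cycles in directed graphs," *European Journal of Combinatorics*, vol. 6, 1985.

[12] Y. Azrieli and E. Shmaya, "Lipschitz games," *Mathematics of Operations Research*, vol. 38, no. 2, 2013.

[13] P. W. Goldberg and M. Katzman, "Lower bounds for the query complexity of equilibria in Lipschitz games," *Theoretical Computer Science*, 2023.

[14] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.
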